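# The Price of Outliers in High-Dimensional Additive Models: Selection Rates, and the Exact Threshold for Step Functions with Laplace Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how weak a component of a high-dimensional additive model can be, and still be selected, when an adversary alters $m$ of the $n$ responses. Strength is measured by mean absolute deviation. For splines and for Hölder components of smoothness at least $1/4$, the minimax rate is the clean-data rate with $\log p$, the code length of an index, replaced by $\log p+m^2/n$. No moment or sparsity assumption is needed, provided that the response is bounded in probability and the predictors have known conditional densities bounded above and below. For step functions with $d$ pieces, independent uniform predictors and Laplace errors, the threshold is found with its exact constant. This second result assumes that $p$ and $d$ grow polynomially in $n$, that at most $n^{1/2-\kappa}$ coefficients are active for some $\kappa>0$, and that $m=o(\sqrt{nd})$. In that setting the optimal score changes form at an explicit number of outliers, and the Laplace law is least favorable among error laws with the same density at the median.

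**Keywords:** adversarial outliers, Laplace errors, minimum description length, sharp threshold, variable selection

## 1. Introduction

Wei, Wong and Lee [1] used the minimum description length (MDL) principle [2] to select variables, in the presence of outliers, for the additive model

$$y_i=\mu+\sum_{j\in S_0}f_j(x_{ij})+\varepsilon_i,\qquad i=1,\dots,n.\tag{1}$$

Here $S_0$ is an unknown subset of $p\ge n$ predictors. Their criterion encodes the residuals with a Laplace density. Each selected component is charged $\log p$ for its index and $(d/2)\log n$ for its $d$ spline coefficients. The evidence for this criterion is numerical, and it raises a basic question: how many outliers can *any* selection method withstand, and at what cost in signal strength?

Without outliers the problem is well studied. Selection consistency was proved in [3], and sharp thresholds are known in Gaussian white noise and sequence models [4, 5, 6]. A robust selector was analyzed under sub-Weibull errors in [7]. None of these works gives the limits of selection as a function of the number of outliers.

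This paper first finds the order of that limit. With $m$ outliers, put

$$L=\log p+\frac{m^2}{n}.$$

Suppose that the response is bounded in probability and that the conditional densities of the predictors are known and bounded above and below. For components of smoothness $\alpha\ge1/4$, the smallest mean absolute deviation that permits selection has order

$$\sqrt{L/n}+\big(\sqrt L/n\big)^{2\alpha/(4\alpha+1)}.$$

Thus the clean rate survives exactly when $m=O(\sqrt{n\log p})$. Beyond that point, the threshold is not simply the clean rate plus $m/n$. For example, take $\alpha=1$, $m=n^{3/5}$ and polynomial $p$. Both of those quantities are $n^{-2/5}$ up to logarithms, while the threshold is $n^{-9/25}$.

The main result is an exact threshold. It concerns the Laplace errors of [1], independent uniform predictors, and at most $s$ components that are step functions with $d$ pieces, under the growth restrictions of Condition 3 below. Once $m\ge0.114\sqrt n\,(\sqrt{2\log p}+\sqrt{2\log s})$, the critical strength $\rho_*$ satisfies

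$$\frac{n\rho_*^2}{\sqrt d}=\sqrt{2\pi-4}\,\big(\sqrt{2\log p}+\sqrt{2\log s}\big)+4\sqrt{2\pi}\,\frac{m}{\sqrt n}.$$

For smaller $m$ it is given by a one-dimensional minimization.

The closest earlier work concerns a single hypothesis test. The same interaction between dimension and contamination appears in robust uniformity testing [8], in robust Gaussian mean testing [9], and in tolerant testing [10, 11]. These results hold up to constants or logarithms, and our rate theorem is their counterpart for variable selection. Sharp constants for uniformity testing on clean data are given in [12]. We know of no earlier exact constant under adversarial contamination in this regime, where the signal is too weak to be estimated.

Section 2 describes the outlier model. Sections 3 and 4 present the two selectors, and Section 5 states their properties. All proofs are in the appendix.

## 2. A Brief Description of the Outlier Model

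In (1), the vectors $x_i\in[0,1]^p$ are i.i.d., and the errors are i.i.d. and independent of them. We call these data *clean*, and write $f$ for the regression function.

An adversary who knows $f$ and all the clean data replaces at most $m$ responses by arbitrary numbers. The selector $\hat S$ receives the altered data and the bound $m$. Both parties may use private random numbers.

The *strength* of a component is its mean absolute deviation,

$$\|f_j\|_*=\min_{t\in\mathbb R}\int_0^1|f_j(x)-t|\,dx .$$

This is the natural scale here, because the fraction of responses that must be altered to imitate a small shift is proportional to the absolute size of the shift.

The *risk at strength $\rho$* is the supremum of $P(\hat S\ne S_0)$ over all adversaries and all admissible models with $\|f_j\|_*\ge\rho$ for every $j\in S_0$.

Fix $M\ge2$. We use two classes of components.

- $\mathcal H(\alpha)$ contains the functions whose derivatives of orders $0,\dots,l=\lceil\alpha\rceil-1$ are bounded by $M$, and whose $l$th derivative is $(\alpha-l)$-Hölder with constant $M$.
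- $\mathcal S(l,d)$ contains the splines of degree $l$ with $d$ equal pieces that are bounded by $M$. The members of $\mathcal S(0,d)$ are step functions, which also describe predictors with $d$ categories.

## 3. Selection of Smooth Components

Near the threshold, a component can gain far less in log-likelihood than its coefficients cost to encode. We therefore use a statistic that detects a component without estimating it. It combines conditional resampling [13] with a difference of absolute values adapted from [14].

Draw independent Laplace$(0,1)$ variables $\zeta_i$ and set $\sigma_i=\operatorname{sign}(y_i-\zeta_i)$. Draw $\tilde x_{ij}$ from the conditional law of $x_{ij}$ given the other predictors. For each power of two $D\le n^2$, split $[0,1]$ into equal bins $B_1,\dots,B_D$. With $n'=\lfloor n/2\rfloor$, let

$$U_k=\sum_{i\le n'}\sigma_i\{1(x_{ij}\in B_k)-1(\tilde x_{ij}\in B_k)\},$$

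and define $U'_k$ in the same way from the next $n'$ observations. Put

$$T_{jD}=\sum_{k=1}^D\big(|U_k+U_k'|-|U_k-U_k'|\big).$$

Changing one observation changes $T_{jD}$ by at most $8$. Our criterion is modeled on a two-part code:

$$\mathrm{MDL}_m(S)=4|S|\log p-\sum_{j\in S}\max_D\frac{(T_{jD}-8m)_+^2}{32n}.\tag{2}$$

The first term pays for the indices. The second credits only the evidence that $m$ outliers could not have produced. No search over subsets is needed, since (2) is minimized by

$$\hat S=\Big\{j:\ \max_DT_{jD}>8m+8\sqrt{2n\log p}\Big\}.\tag{3}$$

## 4. Selection of Step Functions

### 4.1 A family of scores

An exact constant requires the best compromise between efficiency and sensitivity to outliers, as in classical robust statistics [15, 16]. Here the compromise is made for sums of signs within bins.

Let $Z\sim N(0,1)$. For $q\ge0$ define

$$w_q=\frac{E(Z^2-q^2)_+}{2E(|Z|-q)_+},\qquad F_q(z)=\frac{\min(z^2,q^2)-1}{2w_q}+(|z|-q)_+ .$$

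Since $w_q>q$, the score $F_q$ is even, convex and 1-Lipschitz. It also satisfies $EF_q(Z)=0$. Unlike Huber's function, it has corners at $\pm q$.

Put $v_q^2=EF_q(Z)^2$ and $\gamma_q=\frac12E\{F_q(Z)(Z^2-1)\}$, and define

$$\Psi(a,b)=\inf_{q\ge0}\frac{av_q+b}{\gamma_q},\qquad a,b\ge0 .\tag{4}$$

Lemma 2 shows that $\Psi$ is continuous and that

$$\sqrt2\,a+\sqrt{2\pi}\,b\ \le\ \Psi(a,b)\ \le\ \sqrt{2\pi-4}\,a+\sqrt{2\pi}\,b.\tag{5}$$

The upper bound comes from $F_0(z)=|z|-\sqrt{2/\pi}$. It is an equality if and only if $b\ge\beta_0a$, where

$$\beta_0=\frac{4/\pi-1}{\sqrt{1-2/\pi}}\approx0.453 .$$

For models with at most $s$ components, we set

$$a=\sqrt{2\log p}+\sqrt{2\log s},\qquad b=\frac{4m}{\sqrt n},\qquad \rho_*^2=\frac{\sqrt d}{n}\,\Psi(a,b).\tag{6}$$

### 4.2 A three-stage procedure

Fix a margin $\eta\in(0,1)$, and choose $q$ with $(av_q+b)/\gamma_q\le(1+\eta/4)\Psi(a,b)$. By homogeneity, continuity and compactness, we can and do take $q$ from a finite set that depends only on $\eta$.

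*Stage 1: Pilot fit.* Draw a uniformly random set $I_0$ of $n_0=\lceil\sqrt n/\log n\rceil$ observations. Round their responses to the nearest multiple of $1/n$ in $[-\lceil4pM\rceil,\lceil4pM\rceil]$. With a fixed rule for ties, minimize the convex function

$$\frac1{n_0}\sum_{i\in I_0}|y_i-h(x_i)|+\lambda\sum_{j=1}^p\|h_j\|_2,\qquad\lambda=\sqrt{d/n_0}\,\log^2n .$$

The minimum is over $h=h_0+\sum_jh_j$, where $|h_0|\le(s+1)M$ and the $h_j$ are centered step functions on the $d$ bins, bounded by $2M$.

Ordinary sample splitting does not give independence here, because the adversary can pass information between the two parts through the outliers. A small secret subsample limits that information. Related uses of subsampling and of description length appear in [17] and [18].

*Stage 2: Signs.* For each $j$ and each $i\notin I_0$, subtract from $y_i$ every term of the pilot except $h_j$. Let $\sigma_i=1$ if this residual exceeds the sample median of the residuals, and $\sigma_i=-1$ otherwise. If bin $k$ of predictor $j$ contains $N_k$ of these observations, let $Z_k$ be the sum of their signs divided by $\sqrt{N_k}$.

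*Stage 3: Scoring.* Let $E_0$ denote expectation for independent fair signs. Omitting empty bins, select $j$ when

$$\sum_{k=1}^d\{F_q(Z_k)-E_0F_q(Z_k)\}>\sqrt d\,\Big\{v_q\sqrt{2\log p}+\frac b2+\frac\eta2(av_q+b)\Big\}.\tag{7}$$

The procedure does not use the error distribution.

## 5. Theoretical Properties

The rate theorem needs two conditions.

**Condition 1** (Design). The conditional density of each predictor given the others is known and lies between $1/M$ and $M$.

**Condition 2** (Tight response). The clean response satisfies $P(|y_i|\le M)\ge1/2$.

Condition 2 limits the overall size of signal and noise. It requires no moments, density or symmetry of the errors.

**Theorem 1.** *Suppose that Condition 1 holds, $p\ge n$ and $L\le n$. Let all components belong to $\mathcal H(\alpha)$ with $\alpha\ge1/4$, or to $\mathcal S(l,d)$ with $2l+2\le d\le n$. Put, respectively,*

$$\rho_n=\sqrt{\frac Ln}+\Big(\frac{\sqrt L}{n}\Big)^{\frac{2\alpha}{4\alpha+1}}\qquad\text{or}\qquad\rho_n=\sqrt{\frac Ln}+\frac{(dL)^{1/4}}{\sqrt n}.$$

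*There are constants $c,C>0$, depending only on $M$ and on $\alpha$ or $l$, such that the following hold for all large $n$.*

*(a) Over all models satisfying Condition 2, with any number of components, the selector (3) has risk at most $1/p$ at strength $C\rho_n$.*

*(b) Every selector has risk at least $1/3$ at strength $c\rho_n$. This holds already for models satisfying Condition 2 with $N(0,1)$ errors and $|S_0|\le1$.*

When $m^2/n\ge\log p$, the proof of (b) places outliers only in the empty model. Hence a selector that is protected against $m$ outliers pays this price even when the data are clean.

The exact threshold is proved in the following regime.

**Condition 3** (Step functions). The $x_i$ are uniform on $[0,1]^p$, the components belong to $\mathcal S(0,d)$, $|\mu|\le M$ and $|S_0|\le s$, where $s\ge1$. For some fixed $\kappa>0$,

$$n\le p\le n^{1/\kappa},\qquad d\ge n^\kappa,\qquad sd\le n^{1/2-\kappa},\qquad m=o(\sqrt{nd}).$$

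**Theorem 2.** *Suppose that Condition 3 holds. Define $\rho_*$ by (6) and fix $\eta\in(0,1)$.*

*(a) Let the errors have median zero and a fixed density $g$ that is continuous and positive at zero. Then the risk of the three-stage procedure at strength $(1+\eta)\rho_*/\{2g(0)\}$ tends to zero.*

*(b) Let the errors be Laplace$(0,1)$, so that $2g(0)=1$. Then every selector has risk at least $1/2-o(1)$ at strength $(1-\eta)\rho_*$.*

By rescaling, the Laplace law is least favorable among the error laws of part (a) with a given value of $g(0)$. This gives a minimax justification for the error model of [1].

At the same time, $n\rho_*^2=o(d)$. Components can therefore be selected when their expected log-likelihood gain is negligible compared with the $(d/2)\log n$ needed to encode their coefficients.

## 6. Concluding Remarks

In the settings studied here, outliers act as a surcharge of order $m^2/n$ on the cost of naming a predictor. For step functions with Laplace errors, the trade-off between multiplicity and contamination is exactly the function $\Psi$. The best score approaches a quadratic when there are few outliers, and it is exactly the absolute value once $m\ge\beta_0a\sqrt n/4$.

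This paper does not find the exact constant for Gaussian errors or for splines of higher degree. It also leaves open unknown dependent designs and strength measured in $L_2$.

## References

[1] Z. Wei, R. K. W. Wong and T. C. M. Lee, "Extending the use of MDL for high-dimensional problems: Variable selection, robust fitting, and additive modeling," *Proc. ICASSP*, 2022.

[2] J. Rissanen, *Stochastic Complexity in Statistical Inquiry*, World Scientific, 1989.

[3] J. Huang, J. L. Horowitz and F. Wei, "Variable selection in nonparametric additive models," *Ann. Statist.*, 2010.

[4] Yu. Ingster and N. Stepanova, "Adaptive variable selection in nonparametric sparse regression," *J. Math. Sci.*, 2014.

[5] C. Butucea and N. Stepanova, "Adaptive variable selection in nonparametric sparse additive models," *Electron. J. Stat.*, 2017.

[6] C. Butucea, E. Mammen, M. Ndaoud and A. B. Tsybakov, "Variable selection, monotone likelihood ratio and group sparsity," *Ann. Statist.*, 2023.

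[7] S. B. Chatla and A. Mandal, "Robust variable selection in high-dimensional nonparametric additive model," arXiv:2505.04009, 2025.

[8] J. Acharya, Z. Sun and H. Zhang, "Robust testing and estimation under manipulation attacks," *Proc. ICML*, 2021.

[9] C. L. Canonne, S. B. Hopkins, J. Li, A. Liu and S. Narayanan, "The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination," *Proc. FOCS*, 2023.

[10] C. L. Canonne, A. Jain, G. Kamath and J. Li, "The price of tolerance in distribution testing," *Proc. COLT*, 2022.

[11] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan, "Testing imprecise hypotheses," arXiv preprint, 2025.

[12] S. Gupta and E. Price, "Sharp constants in uniformity testing via the Huber statistic," *Proc. COLT*, 2022.

[13] E. Candès, Y. Fan, L. Janson and J. Lv, "Panning for gold: 'Model-X' knockoffs for high dimensional controlled variable selection," *J. R. Stat. Soc. B*, 2018.

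[14] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles and E. Price, "Optimal testing of discrete distributions with high probability," *Proc. STOC*, 2021.

[15] P. J. Huber, "A robust version of the probability ratio test," *Ann. Math. Statist.*, 1965.

[16] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw and W. A. Stahel, *Robust Statistics*, Wiley, 1986.

[17] G. Blanc, J. Lange, A. Malik and L.-Y. Tan, "On the power of adaptivity in statistical adversaries," *Proc. COLT*, 2022.

[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Generalization in adaptive data analysis and holdout reuse," *Proc. NeurIPS*, 2015.

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[20] P. Bühlmann and S. van de Geer, *Statistics for High-Dimensional Data*, Springer, 2011.

[21] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, 1975.

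[22] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[23] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

## A. Technical Details

The letters $c$ and $C$ denote positive constants that do not depend on $n,p,s,d,m$. Standard concentration, symmetrization, contraction and moment inequalities can be found in [19].

### A.1 Lemmas

**Lemma 1.** *Let $U$ and $U'$ be independent copies of a sum of i.i.d. variables with values in $\{-1,0,1\}$. Let $\nu=EU$, and let $V$ be the expected number of nonzero summands. Then*

$$E|U+U'|-E|U-U'|\ge\frac{8\nu^2}{9\sqrt{1+3V+\nu^2}}.$$

*Proof.* We may assume $\nu\ge0$. Each summand stochastically dominates its negative, so $u(t)=P(U>t)-P(U<-t)\ge0$. Because

$$|x+y|-|x-y|=2\operatorname{sign}(xy)\min(|x|,|y|),$$

the left side equals $2\int_0^\infty u^2$.

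Put $K^2=1+3V+\nu^2$. We have $\int_0^\infty u=\nu$, and expanding the cube gives $\int_0^\infty3t^2u=EU^3\le\nu K^2$. Hence $\int_0^Ku\ge2\nu/3$. The Cauchy–Schwarz inequality finishes the proof. ∎

For a function $u$ with $Eu(Z)=0$, define

$$V_u(z)=E\{u(Z)1(Z>z)\},\qquad\mathcal W(u)=\int|V_u(z)|\,dz .$$

For Lipschitz $F$ we have $E\{u(Z)F(Z)\}=\int F'V_u$. Thus $\mathcal W(u)$ is the supremum of this expectation over 1-Lipschitz $F$, and in particular $\mathcal W(u)\le\|u\|_2$.

**Lemma 2.** *The function $\Psi$ is continuous and satisfies (5), with equality on the right exactly when $b\ge\beta_0a$. For each $\beta\ge0$ there is a function $H$ such that*

$$\mathcal W\big\{\Psi(1,\beta)(z^2-1)/2-H\big\}=\beta .\tag{8}$$

*Here $H=(z^2-1)/\sqrt2$ if $\beta=0$, and $H=F_q/v_q$ for some $q$ otherwise.*

*Proof.* Cauchy–Schwarz gives $\gamma_q\le v_q/\sqrt2$. Also $\gamma_q=\frac12E\{ZF_q'(Z)\}\le1/\sqrt{2\pi}$. Together with $\gamma_0=1/\sqrt{2\pi}$ and $v_0^2=1-2/\pi$, these bounds prove (5).

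As $q\to\infty$ we have $w_q\sim q$, so $w_qF_q\to(z^2-1)/2$ in $L_2$. Therefore $\Psi(1,0)=\sqrt2$, which gives (8) for $\beta=0$. As an infimum of linear functions, $\Psi$ is concave and upper semicontinuous. With (5), this gives continuity, including on the axes.

Now consider pairs $(q,w)$ with $w=w_q$, or with $q=0$ and $0<w\le w_0$. Put $u=(z^2-1)/(2w)-F_q$, an even function of mean zero. If $w=w_q$, then

$$u(z)=(|z|-q)_+\Big(\frac{|z|+q}{2w}-1\Big).$$

If $q=0$ and $w<w_0$, then $u$ is a convex quadratic on $[0,\infty)$ with $u(0)<0$.

In both cases, $u$ vanishes on $(0,q)$ and is first negative and then positive on $(q,\infty)$. So $V_u$ vanishes on $[-q,q]$ and has the sign of $z$ elsewhere. It follows that

$$\mathcal W(u)=\int F_q'V_u=\gamma_q/w-v_q^2 .$$

Set $\beta=\mathcal W(u)/v_q$, $H=F_q/v_q$ and $\psi=1/(wv_q)$. Then $\psi=(v_q+\beta)/\gamma_q$ and

$$\psi(z^2-1)/2=H+u/v_q .$$

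Multiplying by any $F_{q'}$ and taking expectations gives $\psi\gamma_{q'}\le v_{q'}+\beta$, with equality only if $F_{q'}$ is proportional to $F_q$. Hence $\psi=\Psi(1,\beta)$, equation (8) holds, and $q$ is the unique minimizer in (4).

Finally, as $q$ decreases from $\infty$ to $0$ with $w=w_q$, the value $\beta$ moves continuously from $0$ to $\beta_0$. For $q=0$ and $w\le w_0$ it covers exactly $[\beta_0,\infty)$. ∎

Let $Z^{(N)}=N^{-1/2}\sum_{i\le N}\sigma_i$. Under $P_\theta$, let the signs be i.i.d. with mean $\theta/\sqrt N$. Let $A_\theta$ be the density of $(P_\theta+P_{-\theta})/2$ relative to $P_0$.

**Lemma 3.** *Fix $F=F_q$ and put $G_N(\theta)=E_\theta F(Z^{(N)})-E_0F(Z^{(N)})$. The following hold as $N\to\infty$.*

*(i) Uniformly in $|\theta|\le1$,*

$$\big\|A_\theta-1-\theta^2\{(Z^{(N)})^2-1\}/2\big\|_2\le\theta^4,\qquad G_N(\theta)=\{\gamma_q+o(1)\}\theta^2+O(\theta^4).$$

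*(ii) For each $\theta_0>0$ there is $c>0$ such that, for large $N$, $G_N(\theta)\ge c|\theta|$ whenever $\theta_0\le|\theta|\le\sqrt N$.*

*(iii) Under $P_\theta$, the centered variable $\xi=F(Z^{(N)})-E_\theta F(Z^{(N)})$ satisfies $\log Ee^{t\xi}\le t^2/2$ for all $t$. For $|t|\le1$ it also satisfies $\log Ee^{t\xi}\le t^2E\xi^2/2+C|t|^3$. Moreover, $E\xi^2\to v_q^2$ if $\theta\to0$.*

*Proof.* We have $A_\theta=\sum_{|I|\text{ even}}(\theta/\sqrt N)^{|I|}\prod_{i\in I}\sigma_i$, and the products are orthonormal. The terms with $|I|=2$ sum to $\theta^2\{(Z^{(N)})^2-1\}/2$. The higher terms have squared norm at most $\sum_{k\ge4}\theta^{2k}/k!\le\theta^8$. Since $F$ is even, $G_N(\theta)=E_0\{(A_\theta-1)F\}$, and the central limit theorem gives (i).

On compact sets, $G_N$ converges uniformly to $EF(Z+\theta)$, which is positive for $\theta\ne0$. For large $|\theta|$, Jensen's inequality gives $G_N(\theta)\ge|\theta|-C$. This proves (ii).

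The first bound in (iii) is the bounded differences inequality. The second follows from it by Taylor expansion, and the last claim follows from the central limit theorem. ∎

**Lemma 4.** *Under the assumptions of Theorem 2(a), there is a list $\mathcal L$ of functions, determined by $I_0$ and its clean observations, with the following properties. It has $e^{o(L)}$ members, they satisfy $\|h-f\|_2=o(1)$ uniformly, and the pilot belongs to $\mathcal L$ with probability tending to one.*

*Proof.* Put $m_0=\sqrt L/(\log n)^{3/4}$. The set $I_0$ is independent of the adversary, so it contains on average at most $mn_0/n=o(m_0)$ altered responses. With probability tending to one it contains at most $m_0$.

After rounding, $m_0$ alterations can produce at most $n^{Cm_0}$ pilots. This is $e^{o(L)}$ because $L\ge\log n$. It suffices to show that the actual pilot has error $o(1)$ in probability, uniformly over models and adversaries. We may then discard the inaccurate members of the list. The argument is the usual one for penalized Lipschitz losses [20].

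Center the $f_j$ and write $\Delta=h-f=\Delta_0+\sum_j\Delta_j$. Define

$$J(\Delta)=|\Delta_0|+\sum_j\|\Delta_j\|_2,\qquad\ell_\Delta=|\varepsilon-\Delta(x)|-|\varepsilon| .$$

The orthonormal step basis has Euclidean norm $\sqrt d$ at every point, so $\|\Delta\|_\infty\le\sqrt d\,J(\Delta)$. Symmetrization, contraction and bounded differences give

$$E\sup_{J(\Delta)\le r}\Big|\frac1{n_0}\sum_{i\in I_0}\ell_\Delta(x_i,\varepsilon_i)-E\ell_\Delta\Big|\le Cr\sqrt{\frac{d\log p}{n_0}} .$$

Divide by $r$, sum over the $O(\log n)$ relevant dyadic values $r\ge1$, and apply Markov's inequality. With probability tending to one, the deviation is at most $\lambda\{J(\Delta)+1\}/4$ for all feasible $\Delta$.

The altered responses change the average of $\ell_\Delta$ by at most $2m_0\sqrt d\,J(\Delta)/n_0$. This is at most $\lambda J(\Delta)/4$, since $m_0^2\le L\le d\le n_0$ for large $n$. Rounding changes the average by at most $1/n$. Comparing the objective at the pilot with its value at $f$ gives

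$$E\ell_\Delta\le\tfrac32\lambda\sqrt{s+1}\,\|\Delta\|_2+\lambda=o(1)\,(1+\|\Delta\|_2).$$

The assumptions on $g$ imply $E\ell_\Delta\ge cE\{\Delta^2/(1+|\Delta|)\}$. Rosenthal's inequality gives $E|\Delta|^3\le C(\|\Delta\|_2^3+\|\Delta\|_2^2)$. By Cauchy–Schwarz, $E\ell_\Delta\ge c\|\Delta\|_2^2/(1+\|\Delta\|_2)$. The two bounds force $\|\Delta\|_2=o(1)$. ∎

The last lemma is a soft covering argument in the sense of [21]. It shows that errors tilted toward one unknown predictor out of many look like ordinary errors.

Put $N=n/d$. Call a design column *balanced* if all its bin counts satisfy $|N_k/N-1|\le1/\log n$. Under Condition 3, all columns are balanced with probability tending to one.

For a balanced column $x$ and a vector $\varepsilon\in\mathbb R^n$, let $Z_k$ be the normalized sum of the signs of $\varepsilon$ in bin $k$. For $H$ as in Lemma 2, let $H_k(z)$ be $H(\min(|z|,\log n))$, centered to have mean zero under fair signs. Then $|H_k|\le C\log^2n$, its Lipschitz constant is at most $C\log n$, and $E_0H_k(Z_k)^2\to1$. Given numbers $t_k$ that depend only on $N_k$, define

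$$W(x,\varepsilon)=\prod_{k=1}^d\{1+t_kH_k(Z_k)\}.\tag{9}$$

Set $W=1$ for unbalanced columns.

**Lemma 5.** *Assume Condition 3 and Laplace errors. Suppose that $K\to\infty$, $K\le p$, and $|t_k|\le(1-\delta)\sqrt{2\log K/d}$ for a fixed $\delta\in(0,1)$. Then, for independent uniform columns $x^{(1)},\dots,x^{(K)}$,*

$$E\Big|\frac1K\sum_{j\le K}W(x^{(j)},\varepsilon)-1\Big|\to0 .$$

*Proof.* We have $|t_kH_k|\le\epsilon_n$ for some $\epsilon_n\to0$. Let $Q$ be the law of $(x,\varepsilon)$ with density $W$. Under $Q$ and given $x$, the bins are independent. The variable $\log W$ has mean at most $\{(1-\delta)^2+o(1)\}\log K$ and variance $O(\log K)$. Hence $Q(W>K^{1-\delta})\to0$.

Under the original law, the $K$ terms are i.i.d. given $\varepsilon$. After truncation at $K^{1-\delta}$, their average has expected conditional variance at most $K^{-\delta}$. So the untruncated average is within $o(1)$ of $E(W\mid\varepsilon)$ in $L_1$.

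By symmetry, $E(W\mid\varepsilon)$ depends only on the sum of all $n$ signs. It remains to show that the law of this sum under $Q$ is close in total variation to its original law. Write

$$1+t_kH_k=(1-\epsilon_n)+\epsilon_n(1+t_kH_k/\epsilon_n).$$

Thus each bin has fair signs, except that with probability $\epsilon_n$ it follows an even density bounded by $2$. The exceptional bins contain $o_P(n)$ observations and contribute $o_P(\sqrt n)$ to the sum. They would also contribute $o_P(\sqrt n)$, with the same parity, if their signs were fair. Shifting a symmetric binomial law with about $n$ trials by an integer of size $o(\sqrt n)$ changes it by $o(1)$ in total variation. ∎

### A.2 Proof of Theorem 1

**Part (a).** On clean data, the bounded differences inequality gives

$$P\big(|T_{jD}-ET_{jD}|>8\sqrt{2n\log p}\big)\le2p^{-4}.$$

With probability at least $1-1/p$, no pair $(j,D)$ has such a deviation. The adversary moves each statistic by at most $8m$. Since $16m+16\sqrt{2n\log p}<28\sqrt{nL}$, it suffices to show that $ET_{jD}=0$ for $j\notin S_0$, and that $\max_DET_{jD}\ge28\sqrt{nL}$ for $j\in S_0$.

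*Case 1: $j\notin S_0$.* Exchanging $x_{ij}$ and $\tilde x_{ij}$ preserves their joint law with $\sigma_i$. So $U_k'$ is symmetric and independent of $U_k$, and $ET_{jD}=0$.

*Case 2: $j\in S_0$.* Let $u$ be $f_j$ minus its median under the uniform law, and put $\rho=\int|u|=\|f_j\|_*$. Write $x,\tilde x$ for $x_{ij},\tilde x_{ij}$, and let $R=f(x_i)-f_j(x)$.

The function $\Lambda(t)=E\operatorname{sign}(t+\varepsilon-\zeta)$ has derivative $\Lambda'(t)=Ee^{-|t+\varepsilon|}\le1$. Let $A=\sum_k|EU_k|$. For any $\varphi$ that is constant on bins with $|\varphi|\le1$, exchangeability gives $A\ge n'I(\varphi)/2$, where

$$I(\varphi)=E\big[\{\Lambda(R+f_j(x))-\Lambda(R+f_j(\tilde x))\}\{\varphi(x)-\varphi(\tilde x)\}\big].$$

Let $[\cdot]$ denote clipping to $[-1,1]$, and first consider $\varphi^*=[u/\rho]$. The two factors in $I(\varphi^*)$ have the same sign. For $|t|\le M$ we have $\Lambda'(R+t)\ge e^{-M}\Lambda'(R)$, and Condition 2 gives $E\Lambda'(R)\ge e^{-2M}/2$. For each $x$, the set of $\tilde x$ with $u(x)u(\tilde x)\le0$ has length at least $1/2$. By Condition 1,

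$$I(\varphi^*)\ge\frac{e^{-3M}}{4M^2}\int|u|\min(1,|u|/\rho)\ge c_0\rho,\qquad c_0=\frac{3e^{-3M}}{16M^2}.$$

The last step uses $t\min(1,t)\ge t-1/4$.

Next let $\bar u$ be a step function and take $\varphi=[\bar u/\rho]$. Pointwise,

$$\rho|\varphi-\varphi^*|\le|u-\bar u|,\qquad|u|\,|\varphi-\varphi^*|\le2|u-\bar u| .$$

Therefore $|I(\varphi)-I(\varphi^*)|\le6M^2\int|u-\bar u|$. So $A\ge cn\rho$ whenever $\int|u-\bar u|\le\delta\rho$, where $\delta=c_0/(12M^2)$.

By equivalence of norms on polynomials, a piecewise polynomial $P$ of degree $l$ with $d$ equal pieces has total variation at most $Cd\int|P|$. Its averages over $D$ bins therefore approximate it within $C(d/D)\int|P|$ in $L_1$.

For splines, take $P=u$. For Hölder functions, take the piecewise Taylor polynomial with $d=\lceil(2M/(\delta\rho))^{1/\alpha}\rceil$. The required accuracy is then reached with $D\le Cd$ or $D\le C\rho^{-1/\alpha}$, respectively. In both cases $D\le Cn$; in the second this uses $\alpha\ge1/4$.

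Apply Lemma 1 in each bin. The quantities $V$ sum to at most $n$, so Cauchy–Schwarz gives

$$ET_{jD}\ge\frac{8A^2}{9(D+\sqrt{3Dn}+A)}\ge c\min\Big(n\rho,\ \frac{n^{3/2}\rho^2}{\sqrt D}\Big).$$

This exceeds $28\sqrt{nL}$ when $\rho/\rho_n$ is a large enough constant.

**Part (b).** We use random bumps, as in [22]. Let $r=c_1\rho_n$ for a small constant $c_1$, and put

$$f_\omega=r\sum_{k\le K}\omega_k\chi_k,$$

with independent fair signs $\omega_k$. The $\chi_k$ are disjoint, equally scaled copies of a fixed antisymmetric function bounded by one.

In the Hölder case this function is smooth and compactly supported, and $K=\lceil\rho_n^{-1/\alpha}\rceil$. In the spline case it is the difference of two B-splines with adjacent supports, and $K=\lfloor d/(2l+2)\rfloor$. In both cases $K\le n$ and $\|f_\omega\|_*\ge cr$. For small $c_1$, the function $f_\omega$ belongs to the class and Condition 2 holds.

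Let $P_0$ now denote the clean law of the empty model. Let $\bar P_j$ be the clean law with $S_0=\{j\}$ and component $f_\omega$, averaged over $\omega$. Using $e^t\le1+t+t^2$ for $|t|\le1$,

$$1+\chi^2(\bar P_j\|P_0)=E_{\omega,\omega'}\big\{Ee^{f_\omega(x)f_{\omega'}(x)}\big\}^n\le\exp\Big(nr^4+\frac{M^2n^2r^4}{2K}\Big).$$

Convexity also bounds the Kullback–Leibler divergence by $nr^2/2$. Hence

$$\mathrm{KL}(\bar P_j\|P_0)\le C\min(nr^2,\ n^2r^4/K)\le L/100$$

when $c_1$ is small.

*Case 1: $m^2/n<\log p$.* Some $j$ has $P_0(\hat S=\{j\})\le1/p$. The data processing inequality gives

$$\bar P_j(\hat S=\{j\})\le\frac{L/100+\log2}{\log p}\le\frac12 .$$

*Case 2: $m^2/n\ge\log p$.* Marton's inequality [23] states that any law $Q$ on $\mathbb R^n$ can be coupled with a product law $P$ so that the expected number of differing coordinates is at most $\sqrt{n\,\mathrm{KL}(Q\|P)/2}$.

Apply it conditionally on the design, and then use Jensen's inequality. The responses under $P_0$ and $\bar P_1$ can be coupled to differ in at most $m/10$ places on average. With probability at least $9/10$, an adversary in the empty model can therefore substitute the coupled sample from $\bar P_1$. The two error probabilities sum to at least $9/10$. ∎

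### A.3 Proof of Theorem 2(a)

By passing to subsequences, we may assume that $q$ is fixed, and we drop it from the notation. Put $B=av+b$. Then $B\asymp\sqrt L$, and Condition 3 gives $L=o(d)$.

Condition on $I_0$ and its clean observations. This fixes the list $\mathcal L$ of Lemma 4 and leaves the other $n_1=n-n_0$ clean observations i.i.d. With probability tending to one, all their columns are balanced.

**Reduction to clean signs.** Fix $j$ and $h\in\mathcal L$, and center $f_j$, taking $f_j=0$ if $j\notin S_0$. The clean residual is $f_j(x_{ij})+e_i$. Here $e_i$ is independent of $x_{ij}$, and it is the sum of $\varepsilon_i$ and an independent term of $L_2$ norm $o(1)$. Let $\Gamma$ be the distribution function of the clean residual, which is continuous.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the clean empirical distribution function is within $2\sqrt{L/n_1}$ of $\Gamma$, except with probability $2e^{-8L}$. The median $\hat t$ of the altered residuals then satisfies

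$$|\Gamma(\hat t)-1/2|\le4\sqrt{L/n}.$$

For a small fixed $\delta$, cover this range by a grid of $O(1/\delta)$ quantiles whose levels are $\delta\sqrt{L/n}$ apart. Each gap contains at most $2\delta\sqrt{nL}$ clean residuals, except with probability $Ce^{-c\sqrt{nL}}$. Both exceptional probabilities remain $o(1)$ after summing over $j$ and $h$.

Consequently, the signs of Stage 2 differ in at most $m+2\delta\sqrt{nL}$ places from the clean signs formed with some $h\in\mathcal L$ and some grid point $t$. Let $T$ be the left side of (7) computed from those clean signs. One sign changes the statistic by at most $2/\min_k\sqrt{N_k}$. For small $\delta$, the actual statistic therefore differs from $T$ by less than $\sqrt d\,(b/2+\eta B/4)$.

There are only $e^{o(L)}$ pairs $(h,t)$ for each $j$. It now suffices to prove, for each fixed pair and given a balanced column $j$, that

$$P\big\{T>\sqrt d\,(v\sqrt{2\log p}+\eta B/4)\big\}\le e^{-cL}/p,\qquad j\notin S_0,\tag{10}$$

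$$P\big\{T<\sqrt d\,(v\sqrt{2\log p}+b+3\eta B/4)\big\}\le e^{-cL}/s,\qquad j\in S_0.\tag{11}$$

Given the column, the $Z_k$ are independent with laws $P_{\theta_k}$ as in Lemma 3. If $\operatorname{Var}T\le\{1+o(1)\}dv^2$, then Lemma 3(iii) and Chernoff's bound give, for $0\le z\le C\sqrt L$,

$$P\{\pm(T-ET)>v\sqrt d\,z\}\le\exp\{-z^2/2+o(L)\}.\tag{12}$$

*Case 1: $j\notin S_0$.* Every sign has mean $1-2\Gamma(t)=O(\sqrt{L/n})$, so $\theta_k^2=O(L/d)$. Lemma 3 gives $ET=O(L)=o(\sqrt{dL})$ and $\operatorname{Var}T\sim dv^2$. Thus (12) implies (10).

*Case 2: $j\in S_0$.* Put $\rho=(1+\eta)\rho_*/\{2g(0)\}$. The median $t_e$ of $e_i$ tends to zero. For every $\delta'>0$, the density of $e_i$ is eventually at least $(1-\delta')g(0)$ on a fixed neighborhood of zero.

Let $u_k$ be the value of $f_j-t+t_e$ on bin $k$. Since $|t|\le2M+1$, the $u_k$ are bounded. By the definition of strength, $\sum_k|u_k|\ge d\rho$. Also,

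$$\theta_k=\sqrt{N_k}\,E\operatorname{sign}(u_k+e_i-t_e).$$

It follows that $|\theta_k|\ge c\sqrt N|u_k|$ in every bin. Fix a small $\theta_0$, and call a bin *small* if $|\theta_k|\le\theta_0$. In small bins $u_k\to0$, and so

$$|\theta_k|\ge\{2g(0)-o(1)\}\sqrt N|u_k| .$$

Write $\theta_*=\sqrt N\rho_*$. Then $\theta_*\to0$ and $d\theta_*^2=\sqrt d\,\Psi(a,b)$. By Lemma 3, every bin contributes nonnegatively to $ET$.

If the bins that are not small carry at least $\delta d\rho$ of $\sum_k|u_k|$, Lemma 3(ii) gives $ET\ge cd\theta_*$, which is of larger order than $d\theta_*^2$. Otherwise the small bins carry at least $(1-\delta)d\rho$. Lemma 3(i) and Cauchy–Schwarz then give

$$ET\ge\{\gamma-C\theta_0^2-o(1)\}(1-\delta)^2(1+\eta)^2d\theta_*^2 .$$

With $\theta_0$ and $\delta$ small, in either situation we obtain

$$ET\ge(1+3\eta/2)\,\gamma\sqrt d\,\Psi(a,b)\ge(1+\eta)\sqrt d\,B .$$

If $ET\ge C'\sqrt{dL}$ for a large constant $C'$, the first bound of Lemma 3(iii) proves (11). Otherwise, Lemma 3(ii) shows that for each fixed $\theta_1>0$ only $O(\sqrt{dL})=o(d)$ bins have $|\theta_k|>\theta_1$. Hence $\operatorname{Var}T\le\{1+o(1)\}dv^2$. The event in (11) requires a downward deviation of at least $\sqrt d\,(v\sqrt{2\log s}+\eta B/4)$, so (12) proves (11). ∎

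### A.4 Proof of Theorem 2(b)

The idea is to make one irrelevant predictor look as strong as chance allows, and one relevant predictor as weak as chance allows. The outliers then close the remaining gap.

By passing to subsequences, assume that $b/a\to\beta\in[0,\infty]$ and that $s$ is either bounded or tends to infinity. Put $r=(1-\eta/2)\rho_*$. Let $f_j$ equal $r\omega_{jk}$ on bin $k$, with independent fair signs $\omega_{jk}$. Then

$$\|f_j\|_*=r\Big(1-\Big|d^{-1}\sum_k\omega_{jk}\Big|\Big).$$

With probability tending to one, this exceeds $(1-\eta)\rho_*$ for all $j$. Write $\theta_k=\sqrt{N_k}\,r$. For balanced columns,

$$\theta_k^2\sim(1-\eta/2)^2\,\Psi(a,b)/\sqrt d\to0 .$$

**A coupling for one predictor.** Fix a balanced column $j$. We construct error vectors $\varepsilon^0$ and $\varepsilon^1$ with densities $W^0$ and $W^1$ of the form (9), relative to i.i.d. Laplace errors. The vector $\varepsilon^1$ will be independent of $f_j$, and we will show that

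$$P\big\{\varepsilon^0\text{ and }\varepsilon^1+f_j\text{ differ in more than }2m\text{ places}\big\}\to0.\tag{13}$$

Two facts are needed.

First, let $g$ be the Laplace density. For $\omega=\pm1$,

$$\frac{g(y-\omega r)}{g(y)}=1+\omega r\operatorname{sign}(y)+O(r^2)+O(r)\,1(|y|\le r).\tag{14}$$

So the shifted density is close to the *sign-tilted* density $g(y)\{1+\omega r\operatorname{sign}(y)\}$. Their total variation distance is $O(r^2)$, and their squared Hellinger distance is $O(r^3)$. Averaged over $\omega$, the sign-tilted law in bin $k$ has relative density $A_{\theta_k}$.

Second, suppose two laws in bin $k$ have relative densities $\pi^0(Z_k)$ and $\pi^1(Z_k)$. Under either law, the absolute values are i.i.d. exponential, and the signs are independent of them and exchangeable. Use the same absolute values, couple the two sign sums by quantiles, and take nested sets of positive signs. The expected number of differing places is

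$$\tfrac12\sqrt{N_k}\;\mathcal W_{N_k}(\pi^1-\pi^0),\tag{15}$$

where $\mathcal W_N$ is $\mathcal W$ with $Z$ replaced by a normalized sum of $N$ fair signs. For the laws below, the number of differences has second moment $O(N_k)$. Coupling the bins independently therefore gives a total with variance $O(n)$.

As before, $\mathcal W_N(u)\le\|u\|_2$. Moreover, $\mathcal W_N(u-E_0u)\to\mathcal W(u)$ for continuous $u$ of polynomial growth with $Eu(Z)=0$. This follows from the central limit theorem and dominated convergence, since the integrands are bounded by $Ce^{-z^2/4}$.

*Case 1: $\beta=\infty$.* Take $W^0=W^1=1$. By (14), replacing shifts by sign tilts costs $O(nr^2)=o(m)$ changes on average. Since $\mathcal W(z^2-1)=\sqrt{2/\pi}$, Lemma 3(i) gives

$$\mathcal W_{N_k}(A_{\theta_k}-1)\sim\theta_k^2/\sqrt{2\pi}.$$

By (5), $\Psi(a,b)\sim\sqrt{2\pi}\,b$. Summing (15) over the bins gives $\{(1-\eta/2)^2+o(1)\}\,2m$. As $n=o(m^2)$, Chebyshev's inequality proves (13).

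*Case 2: $\beta<\infty$.* Take $H$ from Lemma 2 and put $\psi=\Psi(1,\beta)$. Define

$$t_k=\theta_k^2/\psi\sim(1-\eta/2)^2a/\sqrt d .$$

Split $t_k=t_k^0+t_k^1$ in the ratio $\sqrt{\log p}:\sqrt{\log s}$. If $s$ is bounded, take $t_k^1=0$ instead. Define $W^0$ by (9) with coefficients $t_k^0$, and $W^1$ with coefficients $-t_k^1$.

We claim that, up to $o(1)$ in total variation, $\varepsilon^1+f_j$ has independent bins with relative densities

$$\pi_k^1=1+\theta_k^2(Z_k^2-1)/2-t_k^1H_k(Z_k).$$

Its exact density in bin $k$ is

$$\frac12\sum_{\omega=\pm1}\big\{1-t_k^1H_k(Z_k(y-\omega r))\big\}\prod_ig(y_i-\omega r).$$

We make three replacements and bound the squared Hellinger distance caused by each.

1. Replace $Z_k(y-\omega r)$ by $Z_k(y)$. Each sign changes independently with probability at most $r$, so the cost is at most $Ct_k^2(r+\theta_k^2)\log^2n$.
2. Replace the shifts by sign tilts. By (14) the cost is at most $CN_kr^3$. The relative density is now $A_{\theta_k}(1-t_k^1H_k)$.
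3. Replace this by $\pi_k^1$, which is at least $1/2$. By Lemma 3(i) the cost is at most $C\theta_k^8\log^4n$.

In the present case $d\theta_k^4=O(\log n)$. The total over all bins is therefore

$$O\Big\{nr^3+\big(r+\max_k\theta_k^2\big)\log^5n\Big\}=o(1),$$

because $n^\kappa\le d\le\sqrt n$. This proves the claim.

The bins of $\varepsilon^0$ have relative densities $\pi_k^0=1+t_k^0H_k$, and

$$\pi_k^1-\pi_k^0=t_k\{\psi(Z_k^2-1)/2-H_k(Z_k)\}.$$

If $\beta=0$, this difference comes only from the truncation at $\log n$, and its $L_1$ norm is $O(n^{-2})$. The two vectors can then be made equal with probability tending to one.

If $\beta>0$, then (8) and (15) show that the expected number of differences is

$$\sum_k\tfrac12\sqrt{N_k}\,t_k\{\beta+o(1)\}=\{(1-\eta/2)^2+o(1)\}\,2m .$$

Again $n=o(m^2)$, so (13) follows.

**From the coupling to the lower bound.** Draw the design $X$, a uniformly random set $S$ of size $s-1$, and a uniformly random $j\notin S$. Draw the components indexed by $S$. Independently of these components, draw $(f_j,\varepsilon^0,\varepsilon^1)$ from the coupling for column $j$. If that column is unbalanced, use any coupling with $W^0=W^1=1$ in which $\varepsilon^1$ is independent of $f_j$. Set

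$$y^0=\sum_{j'\in S}f_{j'}+\varepsilon^0,\qquad y^1=\sum_{j'\in S}f_{j'}+f_j+\varepsilon^1 .$$

By (13), with probability tending to one there is a vector $y^*$ that differs from each of $y^0$ and $y^1$ in at most $m$ places. On the remaining event, define $y^*$ arbitrarily.

Compare the law of $(S,(f_{j'})_{j'\in S},X,y^0)$ with its law when the errors are truly i.i.d. Laplace. The density ratio is the average of $W^0$ over the $p-s+1$ columns outside $S$.

Similarly, put $S'=S\cup\{j\}$. For $(S',(f_{j'})_{j'\in S'},X,y^1)$, the density ratio is the average of $W^1$ over the $s$ columns in $S'$. Each ratio is either identically one or tends to one in $L_1$ by Lemma 5.

In each of the two true Laplace models, let the adversary draw $y^*$ from its conditional law given the corresponding tuple above. The adversary substitutes $y^*$ whenever this takes at most $m$ changes.

Up to $o(1)$, the selector's two average error probabilities are then

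$$P\{\hat S(X,y^*)\ne S\}\qquad\text{and}\qquad P\{\hat S(X,y^*)\ne S'\},$$

computed on a single probability space. Since $S\ne S'$, they sum to at least one. Both random models are admissible at strength $(1-\eta)\rho_*$ with probability tending to one. Hence the risk is at least $1/2-o(1)$. ∎
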